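# A Short Proof of the Rounding Bound for Proactive Retention Aware Caching

Claude

*Autonomous unpublished manuscript*

***Abstract*—In proactive retention aware caching (PRAC), a network chooses how long each cache keeps each file, trading storage cost against multicast download cost. For uncapacitated caches, a frame of T ≥ 2 slots and a polynomial storage cost of degree d, Shukla and Abouzeid showed that their rounding algorithm raises the optimal value of a convex program by an expected factor of at most max{T/(T−1), d, 2^d/(d(e−1))}. We give a short, elementary proof that also removes the term d and applies to every fractional input. The polynomial is assumed to have nonnegative coefficients and no constant term, as in those authors' storage model. An example shows that the bound can fail for a convex increasing polynomial with coefficients of both signs. We also give brief proofs that PRAC is NP-hard and that, without capacities, it has an ordered optimum for convex costs and a threshold optimum for linear costs.**

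## I. Introduction

Keeping a file in a cache saves downloads, but it also consumes rented space or wears out flash memory. Shukla and Abouzeid [1] formulated this trade-off as PRAC. They showed that the problem is NP-hard, and then studied it for caches without capacity constraints. Their main result for convex storage cost, [1, Theorem 4], concerns an algorithm called Mix-Rounding, which turns the optimum of a convex program into integral retention times. It states that

$$
\frac{E[\mathrm{CIPopt}]}{\mathrm{CPopt}}\le\gamma:=\max\Big\{\frac{T}{T-1},\ d,\ \frac{2^d}{d(e-1)}\Big\},\tag{1}
$$

where CPopt and CIPopt are the values of the objective before and after rounding. The purpose of this paper is to prove (1) simply.

The proof sketch in [1] treats vectors whose coordinates are all below 1 and vectors whose coordinates are all at least 1. In these two cases it arrives at the bound without the term $d$. The general case and the key estimate on the expected storage cost are left to a technical report. We have not seen that report, so our comparison is with the published sketch. We know of no other proof of (1).

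The split into types of vectors is unnecessary. The objective in [1] is written with differences of consecutive retention times, which makes the nodes appear coupled. Summation by parts turns it into a nonnegative combination of the functions $T-y_n$ and $y_n^j$, and each of these can be bounded on its own.

Several ingredients come from earlier work. The constants $T/(T-1)$ and $2^d/(d(e-1))$, and the roles they play, are from [1]. Bounding the expectation of a convex function by its chord is the Edmundson–Madansky argument [6]. For powers it leads to the constants of Ky Fan and Furuta (see [7]), which we do not need. Our hardness proof is a graph version of the set packing reduction of Poularakis et al. [3]. Later papers extend retention aware caching to multi-path routing [4] and to mobile users [5], and the slot-by-slot argument in Section III follows the idea of Ahani and Yuan [5, Lemma 1].

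Summary of Contributions (the theorems are numbered as in [1]):

1) We prove NP-hardness, even for linear storage cost, by a direct reduction from vertex cover (see Theorem 1).
2) For uncapacitated caches, one argument gives an ordered optimum for convex costs and a threshold optimum for linear costs (see Theorems 2 and 3).
3) Our main contribution is a proof of (1), without the term $d$, for polynomials with nonnegative coefficients (see Theorem 4). It uses none of the other theorems.
4) We show that the assumption on the coefficients cannot be dropped from (1) (see Section V-B).

## II. System model and preliminaries

### A. System model

A server holds $M$ unit-size files and serves $N$ nodes during a frame of $T$ slots. We write $[N]=\{1,\dots,N\}$. In each slot, node $n$ requests file $m$ independently with probability $p_{mn}$. The node holds this file during the first $y_{mn}\in\{0,\dots,T\}$ slots, at a storage cost $\alpha f(y_{mn})$, where $\alpha\in[0,1]$ and $f(0)=0$. In any slot in which some node requests a file that it does not hold, the server multicasts that file at unit cost.

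### B. PRAC formulation

For a single file, with the index $m$ omitted, the average cost per slot is

$$
C(y)=\frac1T\Big[\alpha\sum_{n=1}^N f(y_n)+\sum_{t=1}^T\Big(1-\prod_{n:\,y_n<t}(1-p_n)\Big)\Big].
$$

PRAC asks for the minimum of the sum of these costs over all files, subject to node $n$ storing at most $B_n$ files.

Without capacities the files can be treated separately. In Sections III–V we therefore fix one file, number the nodes so that $p_1\le\dots\le p_N$, and put

$$
A_k=1-\prod_{n=1}^k(1-p_n),\qquad 0=A_0\le A_1\le\dots\le A_N .
$$

We call $y$ *ordered* if $y_1\le\dots\le y_N$.

### C. Hardness of PRAC

**Theorem 1.** *PRAC is NP-hard, even with $f(x)=x$, $T=1$ and unit capacities.*

*Proof.* Computing the size $\tau$ of a minimum vertex cover of a graph with $N\ge1$ edges is NP-hard [8]. Make each vertex a file. Make each edge a node of capacity one, which requests its two endpoints with probability 1 and requests nothing else. Take $\alpha=1/(2N)$, so that the total storage cost lies in $[0,1/2]$.

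Every edge lacks at least one of its endpoints, so the multicast files form a vertex cover. Conversely, given a vertex cover, let each edge store its endpoint outside the cover, if it has one. Then only files in the cover are multicast. The integer part of the optimal cost is therefore $\tau$. ■

*Remark:* Equation (2) of [1], unlike the per-file objectives there, counts the download term once for each node. Under that convention the same proof gives the integer part $N\tau$.

## III. Analytical results for linear storage cost

The linear case follows from a statement that is just as easy to prove for every convex cost.

**Theorem 2.** *Suppose that the caches are uncapacitated and $f$ is convex. For $t\in[T]$, let $\lambda_t=\alpha(f(t)-f(t-1))$, and let $k_t$ be the largest minimizer of $\lambda_t(N-k)+A_k$ over $k\in\{0,\dots,N\}$. Then the ordered vector given by $y_n=|\{t:k_t<n\}|$ minimizes $C$.*

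*Proof.* Charge a node $\lambda_t$ for holding the file in slot $t$. These charges add up to its storage cost. Under any retention vector, a slot $t$ in which exactly $k$ nodes lack the file then costs at least $\lambda_t(N-k)+A_k$, with equality if those nodes are $1,\dots,k$.

Convexity gives $\lambda_t\le\lambda_{t+1}$. Hence, for $k<k_t$,

$$
A_{k_t}-A_k\le\lambda_t(k_t-k)\le\lambda_{t+1}(k_t-k).
$$

So $k$ is no better than $k_t$ in slot $t+1$, and $k_{t+1}\ge k_t$. It follows that under the stated vector the nodes lacking the file in slot $t$ are exactly $1,\dots,k_t$. Every slot thus has its least possible cost. ■

**Theorem 3.** *Suppose that the caches are uncapacitated and $f(x)=x$. Let $k$ be the largest minimizer of $\alpha(N-k)+A_k$ over $\{0,\dots,N\}$. Then it is optimal to set $y_n=0$ for $n\le k$ and $y_n=T$ for $n>k$.*

*Proof.* Apply Theorem 2, in which now $\lambda_t=\alpha$ for all $t$. ■

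*Remark:* This rule for $k$ replaces the one printed in [1, Theorem 3], whose condition $\alpha+A_i-A_{i-1}>0$ holds for every $i$ when $\alpha>0$.

## IV. Analytical results for convex storage cost

From now on $T\ge2$. In this section,

$$
f(x)=a_1x+\dots+a_dx^d,\qquad a_1,\dots,a_d\ge0.\tag{2}
$$

The "convex increasing polynomial" of [1] is taken from its authors' earlier storage model, and (2) is the definition given in the full account of that model [2, Definition 1].

The convex program of [1] minimizes, over $y\in[0,T]^N$, the function

$$
L(y)=\frac1T\sum_{n=1}^N\big[\alpha f(y_n)+(y_{n+1}-y_n)A_n\big],\qquad y_{N+1}:=T.
$$

### A. The rounding algorithm

**Algorithm 1: Mix-Rounding [1].** Given $y\in[0,T]^N$, round each coordinate $x=y_n$ to $\hat x=\hat y_n$ as follows.

- If $x<1$, set $\hat x=0$.
- If $x\ge1$, let $K=\lfloor x\rfloor$. Set $\hat x=K+1$ with probability $x-K$, and $\hat x=K$ otherwise.

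In the second case $E[\hat x]=x$. For a minimizer $y$ of $L$, the quantities in (1) are $\mathrm{CPopt}=L(y)$ and $E[\mathrm{CIPopt}]=E[L(\hat y)]$; see [1, (11)–(12)].

### B. Bounding the cost of rounding

Put $c_j=2^j/(j(e-1))$. Since $c_{j+1}/c_j=2j/(j+1)$, we have $9/8<c_1=c_2\le c_3\le\cdots$.

**Theorem 4.** *Let $T\ge2$ and let $f$ be as in (2). For every $y\in[0,T]^N$,*

$$
E[L(\hat y)]\le\max\Big\{\frac{T}{T-1},\ c_d\Big\}\,L(y).
$$

*In particular, (1) holds.*

*Proof.* Let $w_n=A_n-A_{n-1}\ge0$. Summation by parts gives

$$
T\,L(y)=\sum_{n=1}^N\Big[w_n(T-y_n)+\alpha\sum_{j=1}^d a_jy_n^j\Big].\tag{3}
$$

All terms are nonnegative, so it suffices to show, for $x\in[0,T]$ and each integer $j\ge1$, that

$$
E[T-\hat x]\le\frac{T}{T-1}(T-x)\qquad\text{and}\qquad E[\hat x^j]\le c_jx^j .
$$

If $x<1$, both hold because $\hat x=0$ and $T-x\ge T-1$. If $x\ge1$, the first holds because $E[\hat x]=x$.

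For the second, let $Z=\hat x/\lfloor x\rfloor\in[1,2]$, and write its mean $x/\lfloor x\rfloor$ as $1+s$, with $s\ge0$. On $[1,2]$ the convex function $z^j$ lies below its chord $1+(2^j-1)(z-1)$, so $E[Z^j]\le1+(2^j-1)s$. It remains to check that

$$
1+(2^j-1)s\le c_j(1+s)^j .
$$

This is clear for $j=1$. For $j=2$ it follows from $9(1+s)^2-8(1+3s)=(3s-1)^2\ge0$. For $j\ge3$, use Bernoulli's inequality with exponent $j/3$, and then the AM–GM inequality for the numbers $\frac{21}{16},\frac{21}{16},\frac38+js$, whose sum is $3+js$:

$$
(1+s)^j\ \ge\ \Big(1+\frac{js}{3}\Big)^3\ \ge\ \Big(\frac{21}{16}\Big)^2\Big(\frac38+js\Big)\ \ge\ (e-1)\Big(\frac{j}{2^j}+js\Big)\ =\ \frac{1+2^js}{c_j}.
$$

The third inequality holds because $(21/16)^2>1.72>e-1$ and $j/2^j\le3/8$. ■

*Remark:* Like (1), Theorem 4 is a statement about $L$. This function equals the cost $C$ on ordered integral vectors: the multicast probability in slot $t$ is then $\sum_{n:y_n<t}w_n$, and summing over $t$ gives the download part of (3).

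Our proof uses neither the optimality of $y$ nor independence between coordinates, so it also yields a guarantee for $C$. Let $y$ minimize $L$ over the ordered vectors in $[0,T]^N$. By Theorem 2, $L(y)\le\min C$. Draw a single uniform $U\in[0,1)$, round each $y_n\ge1$ to $\lfloor y_n+U\rfloor$, and round the other coordinates to 0. This has the marginals of Mix-Rounding and preserves the order. Hence $E[C(\hat y)]\le\max\{T/(T-1),c_d\}\min C$.

## V. Numerical results

### A. Effect of removing the term d

Table I compares the two guarantees for $T=24$, the default frame length in [1]. The gain occurs at low degrees, including the quadratic and cubic costs that [1] regards as practical.

TABLE I: Guaranteed factors for $T=24$, rounded up.

| $d$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| Bound (1) | 2 | 3 | 4 | 5 | 6.208 |
| Theorem 4 | 1.164 | 1.552 | 2.328 | 3.725 | 6.208 |

### B. Effect of allowing negative coefficients

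The statement of [1, Theorem 4] does not repeat the sign condition in (2), and it is false if that condition is left out. Take $N=1$, $T=2$, $\alpha=1/100$ and

$$
f(x)=(2x-1)^{12}+24x-1 .
$$

This polynomial is strictly convex, vanishes at 0, and has $f'(x)=24(1+(2x-1)^{11})>0$ for $x>0$. Let $p_1=\alpha f'(1.05)=0.924\ldots$. Then

$$
200\,L(y)=f(y)+f'(1.05)(2-y),
$$

whose unique minimizer is $y=1.05$. This value is rounded to 2 with probability $0.05$. Therefore

$$
200\,\mathrm{CPopt}=f(1.05)+0.95f'(1.05)<116,\qquad 200\,E[\mathrm{CIPopt}]\ge0.05f(2)>26574 .
$$

The ratio exceeds 229, whereas $\gamma=c_{12}<199$. For such costs, Theorem 2 still gives an exact optimum without rounding.

## VI. Conclusion

For uncapacitated caches and polynomial storage costs with nonnegative coefficients, the Mix-Rounding bound follows from summation by parts and an inequality in one variable. The argument treats all fractional vectors at once and shows that the term $d$ is not needed. It gives no guarantee for caches of finite capacity, where the problem is NP-hard.
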